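# Distributed Annealing on Infinite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines on which infinite networks the consensus + innovations annealing algorithm finds a global minimum. Agents occupy the vertices of a vertex-transitive graph and hold i.i.d. smooth nonconvex objectives, whose mean is to be minimized. Averaging over infinitely many agents cancels the annealing noise, so the mechanism that works on finite networks is unavailable. For scalar objectives with a spurious local minimum, and for such submodular objectives in any dimension, it is shown that the algorithm can nevertheless be tuned to succeed if and only if the graph has polynomial volume growth. Convergence is then almost sure and holds at every positive noise level. The parameter that decides the outcome is the step-size constant. For a double well on $\mathbb Z^k$, its critical value is computed from the speed of a traveling front, up to an additive error that vanishes as $k\to\infty$.

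## I. Introduction

In this paper we ask whether distributed annealing can find a global minimum when the network is infinitely large. The algorithm, due to Swenson, Kar, Poor and Moura [1], is

$$
x_n(t+1)=x_n(t)-\beta_t\sum_{l\in\Omega_n}\big(x_n(t)-x_l(t)\big)-\alpha_t\big(\nabla U_n(x_n(t))+\zeta_n(t)\big)+\gamma_t w_n(t). \tag{1}
$$

Agent $n$ has state $x_n(t)\in\mathbb R^d$, objective $U_n$ and neighbors $\Omega_n$. The term $\zeta_n(t)$ is gradient noise, and $w_n(t)$ is injected Gaussian noise. The weights are

$$
\alpha_t=\frac{c_\alpha}{t},\qquad \beta_t=\frac{c_\beta}{t^{\tau}},\qquad \gamma_t=\frac{c_\gamma}{\sqrt{t\log\log t}}. \tag{2}
$$

With $N$ agents, the network average follows the centralized recursion of Gelfand and Mitter [5], and the network crosses energy barriers as a single body. The averaged noise has covariance $I_d/N$. The condition of [5] therefore reads $c_\gamma^2/c_\alpha>NC_0$, with $C_0$ determined by the objective (the factor $N$ is not displayed in [1]). For fixed weights, this guarantee is lost as the network grows. One might expect an infinite network to perform plain gradient descent.

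We study (1) on an infinite vertex-transitive graph $G$, with i.i.d. local objectives of mean $U$. In a learning problem, for example, $U_n$ is the empirical risk of agent $n$ and $U$ is the population risk. The outcome is governed by the volume growth of $G$ and by the *gain*

$$
A=\frac{c_\alpha}{1-\tau}.
$$

Our main contributions are the following.

1. Let $G$ have polynomial growth, let $U$ have a unique nondegenerate global minimizer, and let $d=1$ or $U$ be submodular. If $A$ is large enough, every agent converges almost surely to the global minimizer, **for every $c_\gamma>0$**. The error probability decays faster than any power of $t$ (Theorem 2).
2. Let balls of radius $r$ contain at least $cr^k$ vertices, where $k>4AK$ and $K$ is the Lipschitz constant of the gradients. Then every nondegenerate local minimizer can trap the network, for every $c_\gamma$ and without submodularity (Theorem 3). Polynomial growth is thus necessary as well as sufficient (Corollary 1).
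3. For a double well on $\mathbb Z^k$, the transition occurs at
$$
A=\frac{2(k-1)}{c_*^2}+O\Big(\frac{\log^2k}{k}\Big),
$$
where $c_*$ is the speed of the traveling front joining the two wells (Theorem 4).

Fast volume growth, which helps averaging, therefore obstructs global optimization. When $d\ge2$, our positive result needs submodularity. We do not settle the general vector case.

**Related Work.** Convergence in probability of (1) on finite networks was proved in [1], applied in [2], freed from bounded gradient dissimilarity in [3], and reviewed in [4]. Work on decentralized Langevin sampling, such as [8], also concerns finite networks. Centralized annealing requires a noise level above a critical depth [6]. Its error bounds are negative powers of the cumulative step size [7], which for (2) is of order $\log t$. Suykens, Vandewalle and De Moor [9] observed numerically that coupled gradient flows can find better minima than uncoupled ones. We know of no earlier analysis of (1)–(2) on an infinite graph.

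The mechanism behind Theorem 2 is nucleation and growth, familiar from kinetic Ising models [10], [11] and bistable reaction–diffusion equations [13], [14]. In those models the coupling is fixed. For the Ising model in a field, the relevant property of the graph is amenability [12]. Here the coupling $\beta_t/\alpha_t$ diverges, so a droplet of the good state must outrun an expanding averaging length. This race produces a different dividing line, and the critical gain.

Several techniques are borrowed. Shifted fronts were used as barriers in [13], and energy minimizers as sliding subsolutions in [15]. Similarity variables appear in [16]. Lemma 4 is a spatial form of the asymptotic pseudotrajectory property [17]. The recursion in Theorem 4 follows the pattern of multiscale analysis [18].

**Organization.** Section II describes the algorithm and its noiseless counterpart. Section III gives the assumptions, the technical estimates and a classical result on fronts. Section IV proves the main results, and Section V concludes.

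### A. Notation

The all-ones vector in $\mathbb R^d$ is $\mathbf 1$. Vector inequalities, maxima and positive parts are coordinatewise, and $[m,a]=\{x:m\le x\le a\}$ is a *box*. To *clip* to a box is to project onto it. We write $|\cdot|$ for Euclidean norm or cardinality, and $\|\cdot\|_p$ for the $L^p$ norm of a random vector. The *gradient flow* is $\dot x=-\nabla U(x)$.

The graph $G=(V,E)$ has degree $d_G$, distance $\operatorname{dist}$, closed balls $B(n,r)$, a reference vertex $o$, and Laplacian $(Lx)_n=\sum_{l\in\Omega_n}(x_n-x_l)$. It has *polynomial growth* if $|B(o,r)|\le Cr^k$ for some $k$ and all $r\ge1$. A *configuration* is a map $V\to\mathbb R^d$. Points of $\mathbb R^d$ are identified with constant configurations.

Positive constants $c,C$ may change from line to line. They never depend on agents or times, including the initial time, unless stated.

## II. Algorithm

The agents run (1) from a time $t_0\ge3$ and a bounded deterministic configuration. Put $D_n=\nabla U_n-\nabla U$ and $\xi_n(t)=\gamma_tw_n(t)-\alpha_t\zeta_n(t)$. Applying $\nabla U$ and $D$ agent by agent, we have

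$$
x(t+1)=(I-\beta_tL)x(t)-\alpha_t\nabla U(x(t))-\alpha_tD(x(t))+\xi(t). \tag{3}
$$

Dropping the last two terms gives the *ideal recursion*

$$
y(t+1)=F_t(y(t)),\qquad F_t(y)=y-\alpha_t\big(\rho_t^2Ly+\nabla U(y)\big). \tag{4}
$$

The length $\rho_t=\sqrt{\beta_t/\alpha_t}$ is proportional to $t^\sigma$, where $\sigma=(1-\tau)/2$. The *duration* of a time interval $[t,s]$ is $\sum_{r=t}^{s-1}\alpha_r$. In both recursions, information travels at most one edge per step.

We say that the algorithm *succeeds* if, for every initial time and configuration, all agents converge almost surely (a.s.) to the global minimizer. A point $z$ *traps* the algorithm if, for all large $t_0$, starting from $x(t_0)=z$ makes all agents converge a.s. to $z$. Late starts are within the scope of [1], where (2) is imposed only for large $t$.

**Remark 1.** The following heuristic explains the critical gain on $\mathbb Z^k$. Measure length in units of $\rho_t$ and time by duration. A droplet of radius $r$ advances at speed $c_*$. It loses $(k-1)/r$ to curvature and $r/(2A)$ to the growth of the unit $\rho_t$. The net speed is positive for some $r$ exactly when $A>2(k-1)/c_*^2$.

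## III. Intermediate Results

Section III-A states the assumptions and the facts needed about the graph. Section III-B compares (3) with (4). Section III-C recalls the traveling front.

### A. Technical Results

Assumptions 1–4 are in force throughout.

**Assumption 1.** $G$ is infinite, connected, locally finite and vertex-transitive.

**Assumption 2.** The $U_n$ are i.i.d. random $C^2$ functions, and $U$ is a $C^2$ function with $\mathbb E\nabla U_n=\nabla U$. For deterministic constants $K,K',\mu,\mu_0>0$, each $\nabla U_n$ is $K$-Lipschitz and

$$
|\nabla U_n(x)-\nabla U(x)|\le K',\qquad \langle\nabla U(x),x\rangle\ge\mu|x|^2-\mu_0\qquad\text{for all }x.
$$

**Assumption 3.** The $w_n(t)$ are i.i.d. standard Gaussian. The $\zeta_n(t)$ are i.i.d. and centered, with all moments finite. These two families and the objectives are mutually independent.

**Assumption 4.** The weights are given by (2), with $c_\alpha,c_\beta,c_\gamma>0$ and $\tau\in(0,1)$.

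The next assumption is used only where stated.

**Assumption 5.** $U$ has a unique global minimizer $x^*$, and $\nabla^2U(x^*)$ is positive definite. Moreover, $U$ is *submodular*: $\partial_i\partial_jU\le0$ for $i\ne j$.

Submodularity is automatic for $d=1$, and it is not required of the $U_n$. It holds for $\sum_if_i(x_i)+\sum_{i<j}f_{ij}(x_i-x_j)$ with arbitrary $f_i$ and convex $f_{ij}$. Such functions can have many local minima. For centralized methods that exploit this structure, see [19].

All critical points of $U$ have norm at most $\sqrt{\mu_0/\mu}$. Fix $R_0\ge\sqrt{\mu_0/\mu}+2\sqrt d$ such that, for all $x$ and all small $\alpha\ge0$,

$$
|x-\alpha\nabla U_n(x)|\le(1-\mu\alpha/4)|x|+\mu\alpha R_0/4. \tag{5}
$$

For large $|x|$, this follows by expanding the square and using $\langle\nabla U_n(x),x\rangle\ge\mu|x|^2/2$ and $|\nabla U_n(x)|\le2K|x|$. For bounded $|x|$, the left side is at most $|x|+C\alpha$. Taking expectations gives (5) for $U$.

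Fix $t_1\ge3$ such that, for $t\ge t_1$, we have $4d_G\beta_t\le1$ and $4K\alpha_t\le1$, and (5) holds for $\alpha\le2\alpha_t$. From time $t_1$ on, $\max(R_0,\sup_n|y_n(t)|)$ is nonincreasing along ideal trajectories. Under Assumption 5, the Jacobian of $F_t$ has nonnegative entries, so $F_t$ is *monotone*: $y\le y'$ implies $F_t(y)\le F_t(y')$.

We quote three facts about $G$ and its lazy random walk $Q=I-L/(2d_G)$.

**Lemma 1** ([20]–[22]).

*(i) Either $cr^k\le|B(o,r)|\le Cr^k$ for some integer $k\ge1$ and all $r\ge1$, or $|B(o,r)|\ge c_kr^k$ for every $k$.*

*(ii) If $|B(o,r)|\ge cr^k$ for an integer $k\ge1$, then $Q^j(n,l)\le C(1+j)^{-k/2}$.*

*(iii) If $G$ has polynomial growth, there is $h\in(0,1]$ such that*

$$
\sum_v|Q^j(n,v)-Q^j(l,v)|\le C\big(\operatorname{dist}(n,l)/\sqrt{1+j}\big)^h.
$$

Parts (i) and (ii) are Theorem 5.11 and Corollary 14.5 of [20], and go back to Gromov, Trofimov and Varopoulos. Part (iii) is the Hölder estimate that follows from Delmotte's parabolic Harnack inequality [21]. Its hypotheses, volume doubling and the Poincaré inequality, hold because $G$ is roughly isometric to a nilpotent Cayley graph [20], [22].

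For $t_1\le t\le s$, let $P_{t,s}=\prod_{r=t}^{s-1}(I-\beta_rL)$ and $\Theta_{t,s}=\sum_{r=t}^{s-1}\beta_r$. Then $P_{t,s}=\mathbb E\,Q^J$, where $J$ is a sum of independent Bernoulli variables with $\mathbb EJ=2d_G\Theta_{t,s}$. Since $\mathbb P(J\le\mathbb EJ/2)\le e^{-\mathbb EJ/8}$, parts (ii) and (iii) give, under their respective hypotheses,

$$
\sum_lP_{t,s}(n,l)^2\le C(1+\Theta_{t,s})^{-k/2}, \tag{6}
$$

$$
\sum_v|P_{t,s}(n,v)-P_{t,s}(l,v)|\le C\Big(\frac{\operatorname{dist}(n,l)}{\sqrt{1+\Theta_{t,s}}}\Big)^h. \tag{7}
$$

These bounds hold for any weights in $[0,1/(2d_G)]$, with constants independent of the weights. Bound (6) always holds with $k=1$. For every $\kappa>0$, we also have

$$
\sum_{r=t_1}^{s-1}r^{-1}(1+\Theta_{r+1,s})^{-\kappa}\le Cs^{-c}. \tag{8}
$$

Indeed, the terms with $s-r-1\le s^{1-\sigma}$ contribute $O(s^{-\sigma})$, and the others have $\Theta_{r+1,s}\ge c_\beta s^\sigma$.

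We use Burkholder's inequality for martingale differences $Y_i$ in the form

$$
\Big\|\sum_iY_i\Big\|_p^2\le C_p\sum_i\|Y_i\|_p^2,\qquad p\ge2. \tag{9}
$$

A family of random vectors $Y_i(t)$ is *negligible* if there is $c>0$ such that $\sup_i\|Y_i(t)\|_p\le C_pt^{-c}$ for every $p$. In that case $\mathbb P(|Y_i(t)|>\varepsilon)=O(t^{-q})$ for all $\varepsilon,q>0$. Taking $p$ large shows that the maximum of polynomially many members of a negligible family is negligible.

The next lemma moves a large ball in a bounded number of small steps. Its proof is a finite version of the Baire category argument.

**Lemma 2.** *Let $G$ have polynomial growth, $R\ge1$ and $\eta\in(0,1)$. There is an integer $M_0$ with the following property. For all large $\rho$ and all $v\in B(o,2R\rho)$, there are automorphisms $g_0=\mathrm{id},g_1,\dots,g_{M_0}$ such that $\operatorname{dist}(g_{M_0}o,v)\le\eta\rho$ and*

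$$
\operatorname{dist}(g_{i+1}n,g_in)\le\eta\rho\qquad\text{for all }n\in B(o,R\rho),\ i<M_0.
$$

*Proof.* Let $S$ be the set of automorphisms that move each vertex of $B(o,R\rho)$ by at most $\eta\rho$. It contains the identity and is closed under inversion. It suffices to take steps $g_{i+1}\in g_iS$.

By Lemma 1(i), $B(o,(R+1)\rho)$ splits into a bounded number of cells of diameter at most $\eta\rho/3$. Pick a representative in $B(o,R\rho)$ from each cell meeting that ball. Classify the automorphisms $g$ with $go\in B(o,\rho)$ by the cells to which they send the representatives. If $g,g'$ are in the same class, the triangle inequality gives $g^{-1}g'\in S$. By transitivity,

$$
B(o,\rho)\subset f_1So\cup\dots\cup f_{N_1}So
$$

for some automorphisms $f_i$, with $N_1$ independent of $\rho$.

Put $r_i=8^{-i}\eta\rho$ and $v_0=o$. As long as possible, choose $v_i\in B(v_{i-1},4r_i)$ such that $B(v_i,r_i)$ misses $f_iSo$. These balls are nested, so the choice must fail at some $i\le N_1$. For that $i$ and $r=r_i$, each vertex of $B(v_{i-1},4r)$ is within $r$ of $f_iSo$. Choose $\pi\in S$ with $\operatorname{dist}(f_i\pi o,v_{i-1})\le r$ and apply $(f_i\pi)^{-1}$. It follows that each vertex of $B(o,3r)$ is within $r$ of $S^2o$.

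Given any $g$, follow a geodesic from $go$ toward $v$ for $\lfloor3r\rfloor$ steps, or until $v$ is reached. Some $g'\in gS^2$ sends $o$ within $r$ of the endpoint. Thus $\operatorname{dist}(g'o,v)\le\max\{r,\operatorname{dist}(go,v)-r\}$ once $r\ge1$. We may take $M_0=2\lceil2R8^{N_1}/\eta\rceil$. ∎

### B. Tracking the Ideal Recursion

A *run* is a solution of (3) started at a time $T\ge t_1$. Its initial configuration may be random and may depend on the objectives and noise. A collection of runs is *tame* if the variables $(|x_n(T)|-R_0)_+$ are negligible, with $T$ as the time parameter. The estimates below are uniform over a given collection. The original process, viewed from time $\max(t_0,t_1)$, is by itself a tame collection, since its moments at that time are bounded in $n$.

**Lemma 3.** *For a tame collection, the variables $(|x_n(t)|-R_0)_+$, $t\ge T$, are negligible.*

*Proof.* Let $Z(t)=\sum_{r=T}^{t-1}P_{r+1,t}\xi(r)$. Since $\|\xi_l(r)\|_p\le C_pr^{-1/2}$, the bounds (6), (8) and (9) show that $Z_n(t)$ is negligible, uniformly in $T$. Put $u=x-Z$. Using (5) with $\alpha=\alpha_t/(1-d_G\beta_t)$,

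$$
\begin{aligned}
|u_n(t+1)|-R_0\le{}&(1-d_G\beta_t-\mu\alpha_t/4)(|u_n(t)|-R_0)\\
&+\beta_t\sum_{l\in\Omega_n}(|u_l(t)|-R_0)+K\alpha_t|Z_n(t)|.
\end{aligned}
$$

Hence $e_t=\sup_n\|(|u_n(t)|-R_0)_+\|_p$ satisfies

$$
e_T\le C_pT^{-c},\qquad e_{t+1}\le\Big(1-\frac{\mu c_\alpha}{4t}\Big)e_t+C_pt^{-1-c}.
$$

We may assume $c<\mu c_\alpha/4$. Induction then gives $e_t\le C_p't^{-c}$. ∎

**Lemma 4 (Tracking).** *Let $G$ have polynomial growth. Consider runs $x$ and ideal trajectories $y$, the latter started at times $t\ge T$. Suppose that the $y(t)$ have a common deterministic bound and that the $x_n(t)-y_n(t)$ are negligible. Then, for some $\omega\in(0,1/2]$, the differences $x_n(s)-y_n(s)$ with $t\le s\le t^{1+\omega}$ are negligible.*

*Proof.* Take $\omega\le\sigma/8$. We first show that

$$
H(s)=\sum_{r=t}^{s-1}\alpha_rP_{r+1,s}D(y(r))
$$

is negligible, with an exponent independent of $\omega$. Let $\Lambda=\lceil t^{1-\sigma}\rceil$ and $\Lambda'=\lceil t^{\tau+\sigma/4}\rceil\le\Lambda$. The terms with $r<t+\Lambda$ or $r+1>s-\Lambda$ contribute $O(t^{-\sigma})$.

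For any other $r$, boundedness of $y$ gives $y(r)=P_{r-\Lambda,r}y(r-\Lambda)+O(t^{-\sigma})$. Also $\Theta_{r-\Lambda,r}\ge ct^{7\sigma/8}$. By (7),

$$
|y_n(r)-y_l(r)|\le C\big(\operatorname{dist}(n,l)\,t^{-7\sigma/16}\big)^h+Ct^{-\sigma}. \tag{10}
$$

Factor $P_{r+1,s}=P_{r+1+\Lambda',s}W$, where $W=P_{r+1,r+1+\Lambda'}$. The weights in $W$ sum to between $ct^{\sigma/8}$ and $Ct^{\sigma/4}$. Therefore

$$
\sum_lW(n,l)^2\le Ct^{-\sigma/16},\qquad \sum_lW(n,l)\operatorname{dist}(n,l)\le Ct^{\sigma/4}.
$$

Now

$$
|(WD(y(r)))_n|\le\sup_{|z|\le C}\Big|\sum_lW(n,l)D_l(z)\Big|+2K\sum_lW(n,l)|y_l(r)-y_n(r)|.
$$

The second term is $O(t^{-3\sigma h/16})$, by (10) and Jensen's inequality. For fixed $z$, the sum in the first term is negligible by (9), since the $D_l(z)$ are independent, centered and bounded. That sum is $2K$-Lipschitz in $z$, so a $1/t$-net with $O(t^d)$ points controls the supremum. The remaining kernel is stochastic and $\sum_r\alpha_r=O(\log t)$. This proves the claim about $H$.

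The sum $\sum_{r=t}^{s-1}P_{r+1,s}\xi(r)$ is negligible as in Lemma 3. Subtracting (4) from (3) and iterating, we find that $e_s=\sup_n\|x_n(s)-y_n(s)\|_p$ satisfies

$$
e_s\le C_pt^{-c}+K\sum_{r=t}^{s-1}\alpha_re_r,
$$

with $c$ independent of $\omega$ and $p$. Gronwall's inequality gives $e_s\le C_p't^{-c+Kc_\alpha\omega}$. Take $\omega$ small. ∎

Under Assumption 5, call $m\le x^*$ a *floor* if $\nabla U(m)\le0$ and the gradient flow from $-R_0\mathbf 1$ exceeds $m$ strictly in every coordinate at some positive time.

**Lemma 5.** *Let $G$ have polynomial growth of degree $k$, let Assumption 5 hold, and consider a tame collection.*

*(i) If $m$ is a floor and $(m-x_n(T))_+$ is negligible, then so is $(m-x_n(t))_+$ for $t\ge T$.*

*(ii) Let the gradient flow from $a$ converge to $z$, and let $\varepsilon>0$. There is $M_1>1$ such that, for any fixed $M_2>M_1$ and $q$, and all $t\ge T$ and $s\in[M_1t,M_2t]$,*

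$$
\mathbb P\big(x_n(s)\not\ge z-\varepsilon\mathbf 1\big)\le Ct^k\sup_l\mathbb P\big(x_l(t)\not\ge a\big)+Ct^{-q}.
$$

*Proof.* A spatially constant ideal trajectory is an Euler scheme for the gradient flow. Over $[t,s]$ with $s/t$ bounded, it approximates the flow for time $c_\alpha\log(s/t)$, with error tending to zero as $t\to\infty$.

(i) Write the time in the definition of a floor as $c_\alpha\log M$. If $t\ge MT$, start $y$ at time $\lceil t/M\rceil$ from $x$ clipped to $[-R_0,R_0]^d$. Monotonicity gives $y(t)\ge m$ for large $t$. If $t<MT$, start $y$ at time $T$ from $x$ clipped to $[m,R_0\mathbf 1]$. Then $y(t)\ge m$ because $F_r(m)\ge m$. In both cases, apply Lemmas 3 and 4.

(ii) Start $y$ from $x(t)$ clipped to a box containing $a$ and $[-R_0,R_0]^d$. If $x(t)\ge a$ on $B(n,s)$, then $y_n(s)$ dominates the constant trajectory from $a$. That trajectory is at least $z-(\varepsilon/2)\mathbf 1$ when $M_1$ and $t$ are large. Apply a union bound and Lemma 4. ∎

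The assumptions are preserved by $x\mapsto-x$. Each one-sided statement thus has a *mirror image* with the inequalities reversed.

### C. Classical Results: Traveling Fronts

We call $U$ a *double well* if $d=1$, $U'$ has exactly three zeros $z<z'<x^*$, $U''(z)$ and $U''(x^*)$ are positive, and $U(x^*)<U(z)$. A double well satisfies Assumption 5.

**Theorem 1** (Fife and McLeod [13]). *For a double well, there is a unique $c_*>0$ for which*

$$
\phi''+c_*\phi'=U'(\phi),\qquad\phi(-\infty)=x^*,\qquad\phi(+\infty)=z
$$

*has a solution with $\phi'<0$.*

Both endpoints are hyperbolic saddles in the phase plane. Hence $\phi',\phi'',\phi'''$ decay exponentially, and $|\phi''|\le C_\phi|\phi'|$.

Fix $\varepsilon_0,\mu_1>0$ such that $U''\ge\mu_1$ within $2\varepsilon_0$ of $z$ and of $x^*$. The *tails* are the arguments at which $\phi$ is within $\varepsilon_0$ of $z$ or $x^*$. Outside the tails, $|\phi'|$ is bounded away from zero.

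## IV. Main Results

We first show that a self-sustaining droplet for (4) forces global convergence of (3), and we construct one on every graph of polynomial growth. We then treat graphs of fast growth. Finally, we locate the transition on lattices.

### A. Polynomial Growth

In this subsection, $G$ has polynomial growth and Assumption 5 holds. A *droplet* with floor $m$ and *core* $a\in\mathbb R^d$ is a sequence of configurations $\psi^t$ such that, for some $R\ge1$, $M>1$, $\delta>0$ and all large $t$:

- **(D1)** $m\le\psi^t\le x^*+\mathbf 1$ everywhere, $\psi^t=m$ outside $B(o,R\rho_t)$, and $\psi^t\ge a$ on $B(o,\rho_t)$.
- **(D2)** The ideal trajectory with $y(t)=\psi^t$ satisfies $y(s)\ge\psi^s+\delta\mathbf 1$ on $B(o,R\rho_s)$ at time $s=\lceil Mt\rceil$.

**Lemma 6 (Nucleation).** *Suppose there is a droplet whose core is attracted to $x^*$ by the gradient flow. Then, for each initial time and configuration and all $\varepsilon,q>0$,*

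$$
\sup_n\mathbb P\big(x_n(t)\not\ge x^*-\varepsilon\mathbf 1\big)=O(t^{-q}).
$$

*Proof.* Constants here may depend on the initial data. By transitivity, any vertex can serve as the center $o$. For large $T$, put $T_0=T$ and $T_{j+1}=\lceil MT_j\rceil$. Let $E_j(o)$ be the event that $x(T_j)\ge\psi^{T_j}$ on $B(o,R\rho_{T_j})$.

*Step 1: droplets persist.* Consider any collection of runs satisfying the hypotheses of Lemma 5(i). Start $y$ from $x(T_j)$ clipped to $[m,R_0\mathbf 1]$. By Lemmas 3 and 5(i), Lemma 4 applies.

On $E_j(o)$ we have $y(T_j)\ge\psi^{T_j}$ everywhere. By monotonicity and (D2), $E_{j+1}(o)$ can then fail only if $|x_n(T_{j+1})-y_n(T_{j+1})|>\delta$ at one of polynomially many vertices. Thus, for every $q$,

$$
\mathbb P\big(E_j(o)\setminus E_{j+1}(o)\big)\le C_qT_j^{-q}, \tag{11}
$$

with $C_q$ independent of $T$, $j$ and $o$.

*Step 2: droplets appear.* Define a run $\tilde x$ from time $T$ as follows. Take $x(T)$ and replace the states in $B(o,R\rho_T)$ by independent uniform points of $x^*+[1,2]^d$. Keep the objectives and the later noise. As $T$ and $o$ vary, these runs satisfy the hypotheses of Lemma 5(i). The event $E_0(o)$ always holds for $\tilde x$. By (11), we can fix $T$ so large that $\bigcap_jE_j(o)$ holds for $\tilde x$ with probability at least $3/4$, for every $o$.

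Now condition on all objectives and noise except $w_n(T-1)$, $n\in B(o,R\rho_T)$. The states $x_n(T)$ outside this ball are determined. Those inside are jointly Gaussian with covariance $\gamma_{T-1}^2I$. With probability at least $3/4$, their mean is bounded by a constant independent of $o$. On that event, their density is at least a fixed positive multiple of the uniform density used for $\tilde x$. Hence, for the original process,

$$
\inf_o\mathbb P\Big(\bigcap_jE_j(o)\Big)\ge p_0>0.
$$

*Step 3: droplets cover the network.* Fix $n$ and a large index $J$. Let $j$ be maximal with $T_j^2\le\rho_{T_J}$, so that $T_j\ge cT_J^{\sigma/2}$. On a geodesic ray from $n$, choose $\lfloor T_j/5\rfloor$ centers $o_i\in B(n,\rho_{T_J})$ spaced $5T_j$ apart.

The event $E_j(o_i)$ depends only on objectives and noise in $B(o_i,2T_j)$, so these events are independent. By (D1), each $E_J(o_i)$ implies $x_n(T_J)\ge a$. Summing (11) over the centers and over indices from $j$ on gives

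$$
\mathbb P\big(x_n(T_J)\not\ge a\big)\le(1-p_0)^{\lfloor T_j/5\rfloor}+C_qT_j^{1-q}.
$$

Since $q$ is arbitrary, this decays faster than every power of $T_J$. Every large time lies in some interval $[M_1T_J,2MM_1T_J]$, so Lemma 5(ii) completes the proof. ∎

**Lemma 7.** *There is $A_0$, depending only on $G,U,K,K'$, such that for $A>A_0$ there is a droplet whose core is attracted to $x^*$.*

*Proof.* Only $M$ and the meaning of "$t$ large" will depend on the weights.

*Step 1: constants.* By Assumption 2, $U$ grows quadratically. Let $m$ minimize $U(x)+\langle\mathbf 1,x\rangle$ over $\{x\le-(R_0+1)\mathbf 1\}$. Then $\nabla U(m)\le-\mathbf 1$, and $m$ is a floor.

Put $\tilde U(x)=U(x)+3\varepsilon\langle\mathbf 1,x\rangle$. For small $\varepsilon\le1/3$, its minimizers lie in a small ball about $x^*$ on which $U$ is strongly convex. So we can fix $\varepsilon$ such that $\tilde U$ has a unique minimizer $a$, with $m\le a\le x^*+\mathbf 1$ and $a$ attracted to $x^*$.

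Ideal trajectories starting in $[m,a]$ stay in a fixed ball. Let $\Gamma\ge1$ bound $|\nabla U|$ there. Put $\lambda=\varepsilon/\Gamma$, and choose $\delta>0$ with $4\delta\max(1,K\sqrt d)\le\varepsilon$.

*Step 2: a strict subsolution.* Write $\rho=\rho_t\ge1$. Given $\varepsilon'>0$, there is $J$, independent of $\rho$, such that some $1\le j\le J$ satisfies

$$
|B(o,(2j+1)\rho)|\le(1+\varepsilon')\,|B(o,(2j-1)\rho)|.
$$

Otherwise Lemma 1(i) would give $(1+\varepsilon')^J\le C(2J+1)^k$, which is false for large $J$. Let $B=B(o,2j\rho)$. Among configurations with values in $[m,a]$ that equal $m$ outside $B$, let $\psi$ minimize

$$
\mathcal E(\psi)=\frac{\rho^2}{2}\sum_{\{n,l\}\in E}|\psi_n-\psi_l|^2+\sum_{n\in B}\big(\tilde U(\psi_n)-\tilde U(a)\big).
$$

The competitor $m+\min\{1,(2j-\operatorname{dist}(o,n)/\rho)_+\}(a-m)$ has energy at most $C\varepsilon'|B|$. So some $v\in B$ has $\tilde U(\psi_v)-\tilde U(a)\le C\varepsilon'$. Fix $\varepsilon'$ so small that this forces $|\psi_v-a|\le\delta$.

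We claim that at every vertex

$$
\rho^2L\psi+\nabla U(\psi)\le-3\varepsilon\mathbf 1. \tag{12}
$$

If $\psi_{n,i}>m_i$, then this coordinate may be decreased, and (12) in coordinate $i$ follows from minimality. If $\psi_{n,i}=m_i$, then $(L\psi)_{n,i}\le0$, and submodularity gives $\partial_i\tilde U(\psi_n)\le\partial_i\tilde U(m)\le0$.

Move $v$ to $o$ by an automorphism and put $R=4J$. Now $\psi_o\ge a-\delta\mathbf 1$, and $\psi=m$ outside $B(o,R\rho)$. Define $\psi^t$ to be $a$ on $B(o,R\rho)$ and $m$ elsewhere. Then (D1) holds and $\psi^t\ge\psi$. Let $y$ be the ideal trajectory from $\psi^t$. It stays at or above $m$.

*Step 3: lifting and smoothing.* Define $M$ by $M^{1-\tau}=1+\lambda/2$, and let $s=\lceil Mt\rceil$. For large $t$ and $r\in[t,s]$, we have $1\le\rho_r^2/\rho^2\le1+\lambda$. For $0\le b\le4\delta$, (12) gives

$$
\rho_r^2L\psi+\nabla U(\psi+b\mathbf 1)\le(-3\varepsilon+\lambda\Gamma+4\delta K\sqrt d)\mathbf 1\le-\varepsilon\mathbf 1.
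$$

That is, $F_r(\psi+b\mathbf 1)\ge\psi+(b+\varepsilon\alpha_r)\mathbf 1$.

Call a subinterval of $[t,s]$ of duration at least $1$ a *stage*. Since $4\delta\le\varepsilon$, monotonicity gives, for any automorphism $g$,

$$
y\ge\psi\circ g^{-1}\text{ at the start of a stage}\ \Longrightarrow\ y\ge\psi\circ g^{-1}+4\delta\mathbf 1\text{ at its end}. \tag{13}
$$

Let $r$ end a stage. Choose $r'\ge t$ so that $[r',r]$ has duration between $\delta/(8\Gamma)$ and $\delta/(4\Gamma)$. Then $y(r)$ is within $\delta/4$ of $P_{r',r}y(r')$ at each vertex, and $\Theta_{r',r}\ge\rho^2\delta/(8\Gamma)$. By (7), there is $\eta\in(0,1)$, independent of the weights, such that

$$
|y_n(r)-y_l(r)|\le\delta\qquad\text{whenever }\operatorname{dist}(n,l)\le\eta\rho. \tag{14}
$$

*Step 4: sliding.* Take $M_0$ from Lemma 2 and put $A_0=(M_0+1)/\log(1+\lambda/2)$. The duration of $[t,s]$ tends to $A\log(1+\lambda/2)$. So for $A>A_0$ and large $t$, this interval splits into stages numbered $0,\dots,M_0$.

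Fix $v\in B(o,R\rho_s)\subset B(o,2R\rho)$ and take the $g_i$ of Lemma 2. We show by induction that $y\ge\psi\circ g_i^{-1}$ at the start of stage $i$. This holds for $i=0$. At the end of stage $i<M_0$, (13) and (14) give

$$
y_{g_{i+1}n}\ge y_{g_in}-\delta\mathbf 1\ge\psi_n\qquad\text{for }n\in B(o,R\rho).
$$

For other $n$, we have $y_{g_{i+1}n}\ge m=\psi_n$. This completes the induction. At the end of the last stage,

$$
y_v(s)\ge y_{g_{M_0}o}(s)-\delta\mathbf 1\ge\psi_o+3\delta\mathbf 1\ge a+2\delta\mathbf 1,
$$

which proves (D2). ∎

**Theorem 2.** *Let Assumptions 1–5 hold and let $G$ have polynomial growth. There is $A_0$, depending only on $G,U,K,K'$, such that the algorithm succeeds whenever $A>A_0$, for all $c_\beta,c_\gamma>0$. Moreover, for each initial time and configuration and all $\varepsilon,q>0$,*

$$
\sup_n\mathbb P\big(|x_n(t)-x^*|>\varepsilon\big)=O(t^{-q}).
$$

*Proof.* The bound follows from Lemmas 6 and 7 and their mirror images. The Borel–Cantelli lemma gives a.s. convergence. ∎

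**Remark 2.** Theorem 2 has a consequence for finite networks. Consider the torus $(\mathbb Z/\ell\mathbb Z)^k$ with $N=\ell^k$ agents and a common initial state. Until time $\ell/3$, each agent has the same law as on $\mathbb Z^k$. So for $A>A_0$, all $N$ agents are within $\varepsilon$ of $x^*$ at time $\lfloor\ell/3\rfloor$ with probability $1-O(N^{-q})$, using weights that do not depend on $N$. The implied constants may be very large when $c_\gamma$ is small.

### B. Fast Growth

**Theorem 3.** *Let Assumptions 1–4 hold, and suppose that $|B(o,r)|\ge cr^k$ for an integer $k>4AK$. Let $z$ be a local minimizer of $U$ with positive definite Hessian. If all agents start at a common point attracted to $z$ by the gradient flow, and $t_0$ is large enough, then $x_n(t)\to z$ a.s. for every $n$. In particular, $z$ traps the algorithm.*

*Proof.* By transitivity, $\bar x_t=\mathbb Ex_n(t)$ does not depend on $n$. We show that $x_n(t)-\bar x_t$ is negligible, uniformly in $t_0\ge t_1$.

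The state $x_n(t)$ is a function of finitely many independent inputs $\xi_l(r)$ and $U_l$. Define the nonnegative kernel

$$
\Pi_{r,t}=\prod_{j=r+1}^{t-1}\big(I-\beta_jL+K\alpha_jI\big).
$$

By the Lipschitz condition, replacing $\xi_l(r)$ by $\xi'$ changes $x_n(t)$ by at most $\Pi_{r,t}(n,l)|\xi_l(r)-\xi'|$. Replacing $U_l$ changes it by at most $2K'\sum_r\alpha_r\Pi_{r,t}(n,l)$.

Each factor of $\Pi_{r,t}$ equals $(1+K\alpha_j)(I-\beta_j'L)$ with $\beta_j/2\le\beta_j'\le\beta_j$. By (6),

$$
g_r:=\Big(\sum_l\Pi_{r,t}(n,l)^2\Big)^{1/2}\le C(t/r)^{Kc_\alpha}(1+\Theta_{r+1,t})^{-k/4}.
$$

Apply (9) to the martingale that reveals the inputs one at a time, and use Minkowski's inequality for the $U_l$ terms. This gives

$$
\|x_n(t)-\bar x_t\|_p\le C_p\Big(\sum_{r=t_0}^{t-1}\frac{g_r^2}{r}\Big)^{1/2}+C_p\sum_{r=t_0}^{t-1}\frac{g_r}{r}.
$$

For $r<t/2$, we have $g_r\le Ct^{(1-\tau)(AK-k/4)}$, a negative power of $t$. The terms with $r\ge t/2$ are controlled by (8). This proves negligibility.

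Taking expectations in (1) and using the Lipschitz condition, we get

$$
\bar x_{t+1}=\bar x_t-\alpha_t\big(\nabla U(\bar x_t)+O(t^{-c})\big).
$$

As $t_0\to\infty$, this recursion approximates the gradient flow over any bounded duration. It therefore enters an arbitrarily small ball about $z$. Near $z$,

$$
|\bar x_{t+1}-z|\le(1-c'\alpha_t)|\bar x_t-z|+C\alpha_tt^{-c}
$$

for some $c'>0$. So for large $t_0$, the mean stays in that ball and converges to $z$. By the Borel–Cantelli lemma, $x_n(t)-\bar x_t\to0$ a.s. ∎

**Corollary 1.** *Let Assumptions 1–3 and 5 hold, and let $U$ have a local minimizer $z\ne x^*$ with positive definite Hessian. There exist weights satisfying Assumption 4 for which the algorithm succeeds if and only if $G$ has polynomial growth.*

*Proof.* Sufficiency is Theorem 2. If the growth is not polynomial, Lemma 1(i) shows that Theorem 3 applies for every $A$. ∎

By Gromov's theorem, a Cayley graph thus admits successful weights exactly when its group is virtually nilpotent. Amenability, and even subexponential growth, is not enough.

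### C. The Critical Gain on Lattices

**Theorem 4.** *Let Assumptions 1–4 hold with $G=\mathbb Z^k$, $k\ge2$, and let $U$ be a double well with front speed $c_*$. Put $A_*=2(k-1)/c_*^2$. There is $C_1$, depending only on $U,K,K'$, such that the following hold for all $c_\beta,c_\gamma>0$.*

*(i) If $A\ge A_*+C_1(\log k)^2/k$, the algorithm succeeds.*

*(ii) If $A<A_*$, the suboptimal well $z$ traps the algorithm.*

For example, let $U'(x)=x(x-z')(x-1)$ on $[0,1]$, with $0<z'<1/2$. Then $c_*=(1-2z')/\sqrt2$. The critical step-size constant is $c_\alpha=4(k-1)(1-\tau)/(1-2z')^2+o(1)$ as $k\to\infty$.

*Proof.* For a function $u(\theta,X)$ of $\theta\ge0$ and $X\in\mathbb R^k$, define

$$
\mathcal R[u]=\partial_\theta u-\Delta u-\frac{X\cdot\nabla u}{2A}+U'(u).
$$

Put $\hat u_n(j)=u(\theta_j,n/\rho_j)$, where $\theta_j$ is the duration of $[t,j]$. Since $\rho_j/\rho_{j+1}=1-\alpha_j/(2A)+O(\alpha_j^2)$, Taylor expansion gives

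$$
\hat u_n(j+1)-F_j(\hat u(j))_n=\alpha_j\big(\mathcal R[u](\theta_j,n/\rho_j)+o(1)\big). \tag{15}
$$

The functions used below have derivatives of orders one to three bounded by $C\exp(-c\,|\,|X|-b\,|)$, where $|b|=O(\log t)$. The error in (15) is therefore $O(\rho_t^{-1}+t^{-1}\log^2t)$, uniformly in $n$ and $j\in[t,t^2]$.

*Proof of (i).* Theorem 2 handles any finite set of values of $k$, after increasing $C_1$. So let $k$ be large. Put $b=2(k-1)/c_*$, $\varepsilon=k^{-2}$, and

$$
u(X)=\phi(\chi(|X|)-b)-\varepsilon.
$$

Here $\chi$ is a fixed smooth nondecreasing function, equal to $1/2$ near $0$, with $\chi(r)=r$ for $r\ge1$. Since $X\cdot\nabla u\le0$, the residual $\mathcal R[u]$ is nonincreasing in $A$. It suffices to bound it at $A=A_*+C_1(\log k)^2/k$.

For $r=|X|\ge1$, we have $\mathcal R[u]=g(r)|\phi'|+U'(\phi-\varepsilon)-U'(\phi)$, where

$$
g(r)=\frac{k-1}{r}+\frac{r}{2A}-c_*=\frac{c_*(r-b)^2}{2rb}-\frac{r(A-A_*)}{2AA_*}.
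$$

The difference $U'(\phi-\varepsilon)-U'(\phi)$ is at most $-\mu_1\varepsilon$ in the tails, and at most $K\varepsilon$ elsewhere.

Choose $C_2$ so that $(k+r)|\phi'(r-b)|=o(\varepsilon)$ for $|r-b|\ge C_2\log k$. In this range $\mathcal R[u]\le-\mu_1\varepsilon/2$. The same holds for $|X|\le1$, where the derivative terms are $O(ke^{-ck})$. For $|r-b|\le C_2\log k$, a large choice of $C_1$ gives $g(r)\le-(\log k)^2/k^2$. Outside the tails, the term $g(r)|\phi'|$ then outweighs $K\varepsilon$. Hence $\mathcal R[u]\le-\mu_1\varepsilon/2$ everywhere.

Take the floor $m=z-\varepsilon/2$ and put $\psi^t_n=\max\{m,u(n/\rho_t)\}$. Since $u\to z-\varepsilon$ at infinity, (D1) holds with core $a=\phi(1-b)-\varepsilon$. For large $k$ we have $a>z'$, so $a$ is attracted to $x^*$.

For small $\delta>0$ and all $\delta'\in[0,\delta]$, we have $\mathcal R[u+\delta']\le-\mu_1\varepsilon/4$. By (15) and monotonicity, the ideal trajectory from $\psi^t$ rises to at least $\hat u+\delta$ within bounded duration and stays there. Since $U'(m)<0$, it likewise rises to at least $m+\delta$ if $\delta$ is small. Thus (D2) holds for large $M$.

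Lemma 6 now gives $\liminf x_n(t)\ge x^*$ a.s. The mirror image of Lemma 5(i), applied at $x^*+\varepsilon'$ for each small $\varepsilon'>0$, gives $\limsup x_n(t)\le x^*$ a.s.

*Proof of (ii).* Arbitrarily large droplets occur somewhere on the lattice. We show that an isolated droplet dies, and that two droplets within reach of one agent are sufficiently unlikely.

*Step 1: a shrinking barrier.* Choose $\eta>0$ with $\sqrt{2(k-1)/A}\ge c_*+3\eta$. Put

$$
u(\theta,X)=\phi(r-b(\theta))+\varepsilon,\qquad r=\sqrt{\delta^2+|X|^2},\qquad b(\theta)=3(\log t)^{2/3}-\eta\theta.
$$

Direct calculation gives

$$
\begin{aligned}
\mathcal R[u]={}&|\phi'|\Big(\frac{k-1}{r}+\frac r{2A}-c_*-\eta\Big)+\delta^2\Big(\frac{|\phi'|}{r^3}+\frac{\phi''}{r^2}-\frac{|\phi'|}{2Ar}\Big)\\
&+U'(\phi+\varepsilon)-U'(\phi).
\end{aligned}
$$

The first term is at least $2\eta|\phi'|$, by the arithmetic–geometric mean inequality. The second is at least $-(C_\phi^3\delta^2+\delta/(2A))|\phi'|$, as one sees by separating $r\le1/C_\phi$ from $r>1/C_\phi$. Fix $\delta$ so small that these two terms sum to at least $\eta|\phi'|$. Treating the tails and their complement separately, we can then fix $\varepsilon<(z'-z)/2$ so small that $\inf\mathcal R[u]>0$.

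Put $r_t=\rho_t(\log t)^{2/3}$. Suppose that $y(t)\le x^*+\varepsilon/2$ everywhere, and that $y(t)\le z+\varepsilon$ outside a ball of radius $2r_t$. Center $u$ at that ball. For large $t$ we have $y(t)\le\hat u(t)$, and (15) preserves this inequality. After duration $O((\log t)^{2/3})$, we get $y\le z+2\varepsilon$ everywhere. Comparison with the constant trajectory from $z+2\varepsilon$ then gives

$$
y(s)\le z+\varepsilon/4\quad\text{once }[t,s]\text{ has duration at least }C(\log t)^{2/3}. \tag{16}
$$

*Step 2: approximate independence.* The runs with $x(t_0)=z$, $t_0\ge t_1$, form a tame collection. Define $x_l'(t)$ by running (1) only on $B(l,r_t)$, with the same inputs and with all outside states frozen at $0$.

Inside the ball, the absolute difference between the two solutions is bounded recursively by the kernels $(1+K\alpha_j)(I-\beta_j'L)$ from Theorem 3. Outside, it has bounded mean by Lemma 3. Iterating backward from time $t$ gives

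$$
\mathbb E|x_l(t)-x_l'(t)|\le Ct^{Kc_\alpha}p_{\rm exit},
$$

where $p_{\rm exit}$ is the probability that the walk from $l$ with kernels $I-\beta_j'L$ leaves the ball. Each coordinate of this walk has independent centered steps bounded by $1$, with total variance at most $C\rho_t^2$. Bernstein's maximal inequality gives $p_{\rm exit}\le C\exp(-c(\log t)^{4/3})$. So, with $q=9k$ and $t$ large,

$$
\mathbb P\big(|x_l(t)-x_l'(t)|>\varepsilon/4\big)\le t^{-2q}. \tag{17}
$$

The variables $x_l'(t)$ at two vertices more than $2r_t$ apart are independent.

*Step 3: induction over scales.* Let $p(t)=\mathbb P(x_n(t)>z+\varepsilon/2)$, which does not depend on $n$. We claim that, for large $t_0$, $p(s)\le s^{-q}$ for all $s\ge t_0$.

By Lemma 3 and the mirror image of Lemma 5(i), Lemma 4 applies to ideal trajectories started from $x(t)$ clipped to $[-R_0,x^*+\varepsilon/2]$. Let $\omega\le1/2$ be the resulting exponent. For $s\le t_0^{1+\omega}$, the claim follows by comparison with $y\equiv z$.

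For larger $s$, put $t=\lceil s^{1/(1+\omega)}\rceil$. Then $t_0\le t<s$ and $t\ge s^{2/3}$. Call $l$ *high* if $x_l(t)>z+\varepsilon$. By (17) and the induction hypothesis, two given vertices more than $2r_t$ apart are both high with probability at most

$$
\big(p(t)+t^{-2q}\big)^2+2t^{-2q}\le6t^{-2q}.
$$

Thus $B(n,s)$ contains such a pair with probability at most $Cs^{2k}t^{-2q}\le Cs^{-10k}$.

If it contains no such pair, its high vertices lie in one ball of radius $2r_t$. Start $y$ from the clipped $x(t)$. Replacing $y(t)$ by $z$ outside $B(n,s)$ does not change $y_n(s)$. The duration of $[t,s]$ is at least $c\log t$, so (16) gives $y_n(s)\le z+\varepsilon/4$. By Lemma 4,

$$
p(s)\le C's^{-10k}\le s^{-9k}
$$

for large $t_0$. This proves the claim.

For every $\varepsilon'>0$, the mirror image of Lemma 5(ii) with $a=z+\varepsilon/2$ now gives $\mathbb P(x_n(s)>z+\varepsilon')=O(s^{-8k})$. Lemma 5(i) with the floor $z-\varepsilon'/2$ gives a summable bound on $\mathbb P(x_n(s)<z-\varepsilon')$. By the Borel–Cantelli lemma, $x_n(s)\to z$ a.s. ∎

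## V. Conclusions

The paper has characterized the infinite vertex-transitive networks on which distributed annealing can solve scalar and submodular problems: they are those of polynomial growth. On such networks, the injected noise serves only to create a droplet of the optimal state somewhere, and any positive noise level does this. The step-size constant decides whether the droplet survives. For double wells on $\mathbb Z^k$, the critical gain is $2(k-1)/c_*^2+o(1)$ as $k\to\infty$. The positive results rely on monotonicity of the ideal recursion and on a fixed graph. Non-submodular objectives on graphs of polynomial growth, and randomly failing links, remain open.
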